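# Sharp bias bounds for the dual Monte Carlo valuation of multiple exercise options

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dual bounds for the marginal value of an exercise right, for options with dates $0,\dots,T$ and payoffs in $[0,B]$. Suppose that the marginal values have been approximated with uniform error at most a known $\varepsilon\le B$. The estimator of Meinshausen and Hambly then has a bias bound of order $\varepsilon\sqrt T$, plus a policy loss. We construct high- and low-biased estimators which use $k$ nested generations of inner paths and have root mean square error
$$O\big(\varepsilon\,\min\{\sqrt T,B/\varepsilon\}^{3^{-k}}\big),$$
uniformly in $k$ and in the number of rights. Their cost is polynomial in $T$ and $B/\varepsilon$ for fixed $k$. Whenever the factor multiplying $\varepsilon$ exceeds an absolute constant, this rate is optimal, already for one right, among high-biased estimators of the same depth that observe only payoffs and approximate values.

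## 1 Introduction

A simulated exercise policy gives a lower bound on the price of an option with early exercise features. To assess that bound one needs an upper bound which remains valid however poor the underlying approximations are. Rogers [14] and Haugh and Kogan [11] obtained such bounds by minimising over martingales, and Meinshausen and Hambly [13] extended the method to the marginal value of the $n$-th exercise right. If the approximate marginal values have uniform error $D_V$, their estimator has bias at most
$$D_\pi^{n-1}+2\sqrt{(4D_V^2+\sigma_N^2)\,T}. \tag{1}$$
Here $D_\pi^{n-1}$ is the total loss of the policy used for the other rights, and $\sigma_N^2$ is an inner sampling variance [13, Theorem 3.7].

The duality has since been extended in several ways. Schoenmakers [15] found a dual for the total value that involves no policy. Volume constraints and refraction periods are covered in [1, 5, 6], and further methods based on marginal values appear in [9]. For one right, Andersen and Broadie [3] build the martingale from inner paths run to a stopping time, and multilevel sampling reduces the cost of this [4]. Chen and Glasserman [7] iterate the dual and study the growth of its bias with the horizon. We know of no bound in this literature that improves on the order $D_V\sqrt T$ under the hypotheses of (1).

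A separate line of work uses no initial approximation. Chen and Goldberg [8] obtain error $B/(k+1)$ for one right from $k$ nested expectations, and [2] gives a multiplicative scheme under stronger access to the model. These guarantees do not improve when a good approximation is available.

We determine how the bias depends jointly on the approximation error, the horizon and the depth of nesting. For payoffs in $[0,B]$ and a known bound $\varepsilon\ge D_V$, we remove the policy term from (1) and bound the marginal value from both sides. One generation of inner paths lowers $\varepsilon\sqrt T$ to $\min\{\varepsilon T^{1/6},B^{1/3}\varepsilon^{2/3}\}$, which is bounded in $T$. Each further generation takes another cube root of the factor multiplying $\varepsilon$. A matching lower bound holds for estimators that see the model only through payoffs and approximate values. The results concern rates: the constants are large, the estimators are more expensive than that of [13], and we report no numerical experiments.

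Section 2 sets up the problem. Section 3 gives the algorithm and the three theorems, which are proved in Sections 4, 5 and 6.

## 2 Preliminaries

Let $T\ge1$ and let $X_0,\dots,X_T$ be a Markov chain on a standard Borel space, with a fixed initial state and transitions that can be sampled. We let the state contain its own past, so that adapted processes are functions of the state. We write $\mathbb E_t$ for conditional expectation at time $t$, and put
$$dH_t=H_t-H_{t-1},\qquad [x]_\lambda=\max\{-\lambda,\min\{x,\lambda\}\}.$$
The discounted payoff $Z$ is adapted, with $0\le Z_t\le B$. A *policy* is a random set $\pi\subset\{0,\dots,T\}$ such that the event $t\in\pi$ is known at time $t$.

**Definition 2.1 (Marginal value)** *Let $V_t^m$ be the largest conditional expected payoff from exercising on at most $m$ of the dates $t,\dots,T$. The marginal value is $v_t^m=V_t^m-V_t^{m-1}$ for $m\ge1$.*

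Fix $1\le n\le T+1$. We are given adapted approximations $\hat v_t^m\in[0,B]$, and $D_V$ is the supremum of $|\hat v_t^m-v_t^m|$ over states, dates and $1\le m\le n$. By convention $v^0=\hat v^0=B$.

Inner simulations will be treated as part of the state.

**Definition 2.2 (Extension)** *An extension of a chain is a chain which, at each date, first draws the original state from its original transition law and then draws and records some auxiliary variables.*

An extension leaves the conditional law of the original future unchanged. It therefore preserves conditional expectations of the original variables, martingales and Doob decompositions. We use $\mathbb E_t$ on all extensions.

## 3 The algorithm and error analysis

We start from a two-sided form of the duality.

**Theorem 3.1** *Let $\pi,\pi'$ be policies with $|\pi|\le n-1$ and $|\pi'|=n$. For all martingales $M,M'$ null at zero, on any extension,*
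$$\mathbb E\min_{t\in\pi'}(Z_t+M'_t)\ \le\ v_0^n\ \le\ \mathbb E\max_{t\notin\pi}(Z_t-M_t).$$
*The policies and martingales can be chosen so that the minimum and the maximum both equal $v_0^n$ almost surely.*

**Remark 3.2** The upper half is due to Meinshausen and Hambly [13, Theorem 3.1]. The lower half is an elementary counterpart. It is needed because a difference of two low-biased prices need not be low-biased.

### 3.1 The algorithm

Choose a tolerance $0<\varepsilon\le B$ and an integer $k\ge0$, and set
$$\beta=\min\{\sqrt T,B/\varepsilon\},\qquad \beta_i=\beta^{3^{-i}},\qquad N=\lceil (TB/\varepsilon)^2\rceil .$$

**Definition 3.3 (Policies)** *Each of the policies $\pi^+,\pi^-$ has its own counter $m_t$, which starts at $n$ and falls by one after each exercise. With $m=m_t$,*

- *$t\in\pi^+$ if $m\ge2$ and $Z_t>\hat v_t^m+\varepsilon$;*
- *$t\in\pi^-$ if $m\ge1$ and either $Z_t\ge\hat v_t^m-\varepsilon$ or $m=T-t+1$.*

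*Using the respective counters, put $U_t^+=\hat v_t^{m_t}$ and $U_t^-=B-\hat v_t^{m_t}$. For a martingale $M$ let*
$$\Theta^+(M)=\max_{t\notin\pi^+}(Z_t-M_t),\qquad \Theta^-(M)=\min_{t\in\pi^-}(Z_t+M_t).$$

Then $|\pi^+|\le n-1$ and $|\pi^-|=n$. The rest of the construction is carried out separately for $U=U^+$ and $U=U^-$.

A *correction* is an adapted process $c_1,\dots,c_T$ on an extension, with $|c_t|\le2\varepsilon$. We apply the one-step construction of [11, 13] to $U-c$ in place of $U$.

**Definition 3.4 (Compensation)** *Extend the chain carrying $c$ by drawing, at each transition, $N$ further independent copies of its next state. Let $M_0^c=0$ and*
$$dM^c_{t+1}=(U-c)_{t+1}-\frac1N\sum_{i=1}^N(U-c)_{t+1}^{(i)} .$$

This is a martingale for every correction. With $c=0$ it inherits the martingale part of the approximation error, which can be a random walk of $T$ steps. We avoid this by looking ahead to the end of a long block of dates. Shorter blocks are used only when a substantial fall is forecast.

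**Definition 3.5 (Refinement)** *Given $M^c$ and an integer $J\ge0$, define a new correction $c'$ as follows.*

1. *Put $w_0=0$ and $dw_t=[dU_t-dM_t^c]_{6\varepsilon}$. Let $\delta_j=8\cdot2^j\varepsilon$.*
2. *Divide $[0,T]$ into consecutive blocks of level $J$, and each block of level $j+1$ into consecutive blocks of level $j$, its children, down to level $0$. A block of level $j$ starting at $\sigma$ ends at the first $\rho>\sigma$ with $|w_\rho-w_\sigma|>\delta_j$, or at the end of the interval being divided if that comes first. It is* current *at $t$ if $\sigma\le t<\rho$.*
3. *At each $t<T$ draw $N$ independent continuations to time $T$ of the chain carrying $M^c$. For each current block $I=[\sigma,\rho]$, let $\hat a_t^I$ be the average of $w_t-w_\rho$ over the continuations. Put $\hat a_\rho^I=0$.*
4. *A block is* flagged *at the first date when $\hat a_t^I>22\varepsilon$, and stays flagged. Let $I(t)$ be the unflagged current block of highest level, and set*
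$$c'_{t+1}=\big[\hat a_{t+1}^{I(t)}-\hat a_t^{I(t)}\big]_{2\varepsilon}.$$

At level $0$ we have $\hat a_t^I\le8\varepsilon+14\varepsilon$, so $I(t)$ always exists.

Start with $c^0_t=[dU_t]_{2\varepsilon}$. For $i=1,\dots,k$, obtain $c^i$ from $c^{i-1}$ by compensation and refinement, using the least $J$ with $\delta_J\ge100\beta_i^2\varepsilon$. A last compensation gives the estimators
$$\Theta_k^\pm=\Theta^\pm\big(M^{c^k}\big).$$
Compensation multiplies the sampling cost per date by $N+1$, and refinement multiplies it by at most $NT+1$. One sample of $\Theta_k^\pm$ thus uses at most $(T+1)(N+1)^{k+1}(NT+1)^k$ transitions of $X$.

### 3.2 Error analysis

**Theorem 3.6** *For arbitrary approximations, $\mathbb E\Theta_k^-\le v_0^n\le\mathbb E\Theta_k^+$. There is an absolute constant $C$ such that, if $D_V\le\varepsilon$, then*
$$\big\|\Theta_k^\pm-v_0^n\big\|_{L^2}\ \le\ C\,\varepsilon\,\min\{\sqrt T,B/\varepsilon\}^{3^{-k}}. \tag{2}$$

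**Remark 3.7** Inequality (2) bounds both the bias and the standard deviation of a single sample. Summing over the rights bounds the price $V_0^n$ from both sides, with the same error per right. A tolerance below $D_V$ forfeits (2), but the bounds in expectation remain valid.

To state the converse we must say what an estimator may observe. For an adapted process $O$ let
$$(\mathsf SO)_t=\big(O_t,\ \mathrm{Law}_t(O_{t+1})\big),\qquad (\mathsf LO)_t=\big(O_t,\ \mathrm{Law}_t(O_{t+1},\dots,O_T)\big).$$
Here $\mathrm{Law}_t$ is the conditional law given the full state at time $t$, taken to be trivial at $t=T$. These processes describe what unlimited one-step samples and unlimited inner paths reveal.

**Definition 3.8 (Depth)** *Let $O_t=(Z_t,\hat v_t^1,\dots,\hat v_t^n)$. An estimator has depth $k$ if, for given $T,n,B,\varepsilon$, its law depends on the model only through the law of the path of $\mathsf S(\mathsf{LS})^kO$.*

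Thus depth counts generations of inner paths, with a layer of one-step sampling allowed before and after each. Neither the number of samples nor the amount of computation is restricted. The estimator of [13] has depth $0$. That of [3], with an exercise rule computed from $O$, has depth $1$. We check in Section 6 that $\Theta_k^\pm$ has depth $k$.

**Theorem 3.9** *Let $n=1$ and suppose that $\beta_k\ge2^{25}$. Consider an estimator of depth $k$ whose mean is at least $v_0^1$ in every model with horizon $T$ and with payoffs and approximations in $[0,B]$. Then in some such model with $D_V\le\varepsilon$ its bias is at least*
$$2^{-26}\,\varepsilon\,\min\{\sqrt T,B/\varepsilon\}^{3^{-k}} .$$

In particular, the factor $\sqrt T$ in (1) cannot be improved at depth $0$ while $\varepsilon\sqrt T\le B$. The two theorems also show that, for any sufficiently large constant $C'$, the depth needed to guarantee bias at most $C'\varepsilon$ is $\log_3\log\beta+O(1)$ as $\beta\to\infty$.

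## 4 The proof of Theorem 3.1

Put $v_{T+1}^m=0$ for $m\ge1$, and $q_t^m=\mathbb E_tv_{t+1}^m$. The first lemma is standard; compare [13, Section 5].

**Lemma 4.1** *For $m\ge1$ we have $q_t^m\le q_t^{m-1}$, and $v_t^m$ is the point of $[q_t^m,q_t^{m-1}]$ nearest to $Z_t$. In particular $v_t^1\ge Z_t$, and $v_t^m\le Z_t$ if $m\ge T-t+1$.*

*Proof.* Dynamic programming gives $V_t^m=\mathbb E_tV_{t+1}^m+(Z_t-q_t^m)^+$, which also holds for $m=0$ because $q^0=B$. Hence
$$v_t^m=q_t^m+(Z_t-q_t^m)^+-(Z_t-q_t^{m-1})^+ .$$
If $v_{t+1}^m$ decreases in $m$, so does $q_t^m$, and the right side is the stated nearest point. Then $v_t^{m+1}\le q_t^m\le v_t^m$, so backward induction applies. The last claims follow from $q_t^0=B$ and from $q_t^m=0$ for $m\ge T-t+1$. □

The next result reduces both estimators to a question about one supermartingale.

**Proposition 4.2** *Let $D_V\le\varepsilon$, where $\varepsilon=0$ is allowed, and fix a sign. There is a supermartingale $Y$ with values in $[0,B]$ and $|U^\pm-Y|\le\varepsilon$ which has the following property. If $Y=Y_0+M^\star-A$ is its Doob decomposition, there is a stopping time $\theta$ with $A_\theta=0$ such that, for every $M$,*
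$$M_\theta^\star-M_\theta\ \le\ \pm\big(\Theta^\pm(M)-v_0^n\big)\ \le\ 2\varepsilon+\max_t\,(M_t^\star-M_t-A_t). \tag{3}$$

*Proof.* Write $m=m_t$, and note that $m_{t+1}$ is known at time $t$. We use Lemma 4.1 throughout.

For the upper sign take $Y_t=v_t^{m_t}$. If $t\in\pi^+$ then $Z_t>v_t^m$, so $v_t^m=q_t^{m-1}$ and $dA_{t+1}=0$. If $t\notin\pi^+$ then $Z_t\le Y_t+2\varepsilon$ and $dA_{t+1}=v_t^m-q_t^m\ge0$, and this increment vanishes when $Z_t<Y_t$. Let $\theta$ be the first $t\notin\pi^+$ with $Z_t\ge Y_t$. It exists because $m_t\ge T-t+1$ at the last date outside $\pi^+$. Then $A_\theta=0$, and (3) follows from $Y_t-v_0^n=M_t^\star-A_t$.

For the lower sign take $Y_t=B-v_t^{m_t}$. If $t\notin\pi^-$ then $m=0$ or $Z_t<v_t^m$, so $dA_{t+1}=0$. If $t\in\pi^-$ then $Z_t\ge v_t^m-2\varepsilon$, including when exercise is forced. In this case $dA_{t+1}=q_t^{m-1}-v_t^m\ge0$, and the increment vanishes when $Z_t>v_t^m$. Let $\theta$ be the first $t\in\pi^-$ with $Z_t\le v_t^{m_t}$. It exists because $m_t=1$ at the last date of $\pi^-$. Again $A_\theta=0$, and (3) follows from $v_0^n-v_t^{m_t}=M_t^\star-A_t$. □

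*Proof of Theorem 3.1.* Since $Z\ge0$, there is an optimal policy for $n$ rights with exactly $n$ dates. Let $\tau$ be its first date outside $\pi$. This is a stopping time, and deleting it leaves a policy with $n-1$ dates. Thus $v_0^n\le\mathbb EZ_\tau=\mathbb E(Z_\tau-M_\tau)$, which gives the upper bound.

Next take an optimal policy for $n-1$ rights, and let $\tau$ be the first date of $\pi'$ outside it. Adding $\tau$ gives a policy for $n$ rights. Thus $v_0^n\ge\mathbb E(Z_\tau+M'_\tau)$, which gives the lower bound.

For the last assertion, apply (3) with $\hat v=v$, $\varepsilon=0$ and $M=M^\star$. □

## 5 Proof of Theorem 3.6

The inequalities in expectation follow from Theorem 3.1. For (2) we rescale so that $\varepsilon=1$, and work in the last extension, which carries all the corrections. The letter $C$ denotes absolute constants.

Take $Y,M^\star,A$ from Proposition 4.2 and put $e=U-Y$, so that $|e|\le1$. For any correction $c$ we have $M^\star-M^c=G+K$, where $G,K$ are the martingales null at zero with
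$$dG_{t+1}=(c-e)_{t+1}-\mathbb E_t(c-e)_{t+1},\qquad dK_{t+1}=\frac1N\sum_i(U-c)^{(i)}_{t+1}-\mathbb E_t(U-c)_{t+1}.$$
Here $|dG|\le6$ and $\mathbb E_t(dK_{t+1})^2\le9B^2/N\le9/T^2$. Therefore
$$\mathbb E_t\sum_{s>t}|dK_s|\le3,\qquad \big\|\max_t|K_t|\big\|_{L^2}\le3. \tag{4}$$
The map $[\,\cdot\,]_2$ is 1-Lipschitz and fixes $de_t$, so for every real $u$,
$$\big|[u]_2-de_t\big|\le\min\{4,|u-de_t|\}. \tag{5}$$

Fix a date $t$ and a stopping time $\tau$ with $t\le\tau\le T$, and write $x=\mathbb E_t(A_\tau-A_t)$. Since a variance is at most a second moment,
$$\mathbb E_t(G_\tau-G_t)^2\le\mathbb E_t\sum_{t<s\le\tau}(c_s-de_s)^2. \tag{6}$$
The main step is the effect of one refinement.

**Proposition 5.1** *Let $c'$ be the refinement of $c$, let $G'$ be the corresponding martingale, and put $\delta=\delta_J$. Then*
$$\mathbb E_t(G'_\tau-G'_t)^2\le(66/\delta)^2\,\mathbb E_t(G_\tau-G_t)^2+C\big(\delta+(J+1)x\big).$$

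We first describe $w$. We have $dU-dM^c=dG+de-dA+dK$, and
$$|dG_{s+1}+de_{s+1}|=|c_{s+1}-\mathbb E_sc_{s+1}+\mathbb E_s\,de_{s+1}|\le6 .$$
Define $d\alpha=dG+de-[dG+de-dA]_6$ and $d\kappa=dw-[dG+de-dA]_6$. Then $y=w-e$ satisfies
$$dy=dG-d\alpha+d\kappa,\qquad 0\le d\alpha\le dA,\qquad |d\kappa|\le|dK|. \tag{7}$$

On a block $I=[\sigma,\rho]$ of level $j$ we have $|w-w_\sigma|\le\delta_j+6\le2\delta_j$. For $s\in I$ put $a_s^I=w_s-\mathbb E_sw_\rho$, so that $|a_s^I|\le4\delta_j$. By (4) and (7),
$$\big|a_s^I-\mathbb E_s(\alpha_\rho-\alpha_s)\big|\le5,\qquad a_s^I\ge-5,\qquad \mathbb E_s(\alpha_\rho-\alpha_s)\le5\delta_j. \tag{8}$$

Let $\mathrm{err}_s$ be the sum of $|\hat a_s^I-a_s^I|$ over the blocks current at $s$. Always $\mathrm{err}_s\le\sum_j4\delta_j\le8\delta$. For $s>t$ we also have $\mathbb E_t\,\mathrm{err}_s\le\sum_j2\delta_j/\sqrt N\le4\delta/T$. Hence
$$\mathbb E_t\sum_{s\ge t}\mathrm{err}_s\le12\delta. \tag{9}$$

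**Lemma 5.2** *Let $F$ be the sum of $\hat a_s^I$ over the blocks $I$ whose flagging date $s$ lies in $(t,\tau]$. Then $\mathbb E_tF\le2(J+1)x+44\delta$.*

*Proof.* At a flagging date $\hat a_s^I>22$, so (8) gives
$$\hat a_s^I\le2\,\mathbb E_s(\alpha_\rho-\alpha_s)+2|\hat a_s^I-a_s^I|.$$
Whether this term occurs in $F$ is known at time $s$, so we may drop $\mathbb E_s$ on taking $\mathbb E_t$. At a fixed level $j$ the intervals $(s,\rho]$ are disjoint, and only the block current at $\tau$ can reach past $\tau$. By (7) and (8), the expected increase of $\alpha$ over these intervals is at most $x+5\delta_j$. Now sum over $j$ and use (9). □

**Lemma 5.3** *Let $\nu$ count the dates $s\in(t,\tau]$ at which $I(s-1)$ ends or is flagged. Then*
$$\mathbb E_t\nu\le4\delta^{-2}\,\mathbb E_t(G_\tau-G_t)^2+C\big(\delta+(J+1)x\big).$$

*Proof.* There are at most $F/22$ flagging dates in $(t,\tau]$. If $I(s-1)$ ends at $s$, then either it has level $J$ or its parent was flagged by time $s-1$.

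Of the blocks of level $J$ ending in $(t,\tau]$, all but at most two lie in $[t,\tau]$ and carry a change in $y$ of size greater than $\delta-2\ge3\delta/4$. On each of these, by (7), either $G$ changes by more than $\delta/2$ or the sum of $d\alpha+|d\kappa|$ exceeds $\delta/4$. By orthogonality of martingale increments, the expected number of blocks of level $J$ ending in $(t,\tau]$ is therefore at most
$$2+4\delta^{-2}\,\mathbb E_t(G_\tau-G_t)^2+4(x+3)/\delta .$$

Now let a block $[\sigma,\rho]$ of level $j\ge1$ be current at $s$. Put $s_0=s$, and let $s_1,s_2,\dots$ be the later endpoints of its children, continued constantly once $\rho$ is reached. The process $\bar y=y-w_\sigma$ is bounded by $3\delta_j$ on the block. By (4), (7) and (8),
$$\begin{aligned}\mathbb E_s\sum_i(\bar y_{s_{i+1}}-\bar y_{s_i})^2&=\mathbb E_s(\bar y_\rho^2-\bar y_s^2)-2\,\mathbb E_s\sum_i\bar y_{s_i}(\bar y_{s_{i+1}}-\bar y_{s_i})\\&\le9\delta_j^2+6\delta_j(5\delta_j+3).\end{aligned}$$
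Every remaining child except the first and the last contributes at least $(\delta_j/2-2)^2\ge\delta_j^2/16$ to this sum. So the conditional expected number of remaining children is at most $C$.

Apply this at time $t$ to the at most $J$ current blocks that are already flagged, and at its flagging date to each block flagged in $(t,\tau]$. Children of flagged blocks then contribute at most $C(J+\mathbb E_tF)$. Lemma 5.2 and $J\le\delta$ finish the proof. □

*Proof of Proposition 5.1.* For $t\le s<\tau$, omit the superscript $I=I(s)$ and define
$$\ell_s=[a_s]_{22}-e_s,\qquad \ell'_{s+1}=[a_{s+1}]_{22}-e_{s+1},$$
$$z_s=|\hat a_s-a_s|+|\hat a_{s+1}-a_{s+1}|+\hat a_{s+1}\mathbf 1\{I\text{ is flagged at }s+1\}.$$
Both $\ell$ and $\ell'$ are bounded by $23$. By (9) and Lemma 5.2, $\mathbb E_t\sum z_s\le C(\delta+(J+1)x)$.

We have $a\ge-5$, and $\hat a\le22$ until $I$ is flagged. The two truncations therefore remove at most $z_s$ in total:
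$$\big|(\ell'_{s+1}-\ell_s)-(da_{s+1}-de_{s+1})\big|\le z_s. \tag{10}$$
Replacing $a$ by $\hat a$ in (10) costs at most a further $z_s$. Hence (5) gives
$$(c'_{s+1}-de_{s+1})^2\le2(\ell'_{s+1}-\ell_s)^2+16z_s. \tag{11}$$
Since $\mathbb E_s(da_{s+1}-de_{s+1})=\mathbb E_s\,dy_{s+1}$, it also follows from (7) and (10) that
$$|\mathbb E_s(\ell'_{s+1}-\ell_s)|\le\mathbb E_s\big(dA_{s+1}+|dK_{s+1}|+z_s\big).$$

If $I(s)$ neither ends nor is flagged at $s+1$, its ancestors remain current and flagged. Then $I(s+1)=I(s)$ and $\ell'_{s+1}=\ell_{s+1}$. Consequently, when we sum the identity
$$(\ell'_{s+1}-\ell_s)^2=(\ell'_{s+1})^2-\ell_s^2-2\ell_s(\ell'_{s+1}-\ell_s),$$
the squares on the right telescope except at the dates counted by $\nu$. This gives
$$\mathbb E_t\sum(\ell'_{s+1}-\ell_s)^2\le23^2(1+\mathbb E_t\nu)+46\Big(x+3+\mathbb E_t\sum z_s\Big).$$
Combine this with (6), (11) and Lemma 5.3, noting that $8\cdot23^2\le66^2$. □

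We next convert a bound of this kind into a bound on the maximum in (3). The first part of the argument is the usual exponential inequality, as in [10].

**Lemma 5.4** *Let $p,r>0$ and let $G$ be a martingale with $G_0=0$ and $|dG|\le2r$. Suppose that $\mathbb E_t(G_\tau-G_t)^2\le p+r\,\mathbb E_t(A_\tau-A_t)$ for all $t$ and all stopping times $\tau\ge t$. Then*
$$\big\|\max_t(G_t-A_t)\big\|_{L^2}\le3r+2p/r .$$

*Proof.* Let $\Pi$ be the predictable quadratic variation of $G$. As $\exp(u)\le1+u+u^2$ for $|u|\le1$, the process $\exp\big(G/(2r)-\Pi/(4r^2)\big)$ is a supermartingale. Hence $\max(G-\Pi/(2r))$ exceeds $u$ with probability at most $\exp(-u/(2r))$, and has $L^2$ norm at most $2\sqrt2\,r$.

Put
$$h_t=1+p^{-1}\operatorname*{ess\,sup}_{\tau\ge t}\mathbb E_t\big[\Pi_\tau-\Pi_t-r(A_\tau-A_t)\big]\in[1,2].$$
Since $\Pi$ and $A$ are predictable and increasing,
$$\mathbb E_th_{t+1}\le h_t+\frac{r\,dA_{t+1}-d\Pi_{t+1}}p\le h_t\exp\Big(\frac{r\,dA_{t+1}}p-\frac{d\Pi_{t+1}}{2p}\Big).$$
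Thus $h\exp\big((\Pi-2rA)/(2p)\big)$ is a supermartingale starting from at most $2$. So $\max(\Pi-2rA)$ exceeds $u$ with probability at most $2\exp(-u/(2p))$, and has $L^2$ norm at most $4p$. Finally,
$$G-A=\Big(G-\frac{\Pi}{2r}\Big)+\frac{\Pi-2rA}{2r}.\qquad\square$$

*Proof of (2).* Let $G^i$ correspond to $c^i$. We claim that there is an absolute constant $\Gamma\ge16$ such that, for all $i,t,\tau$,
$$\mathbb E_t(G_\tau^i-G_t^i)^2\le\Gamma(\beta_i^2+\beta_ix). \tag{12}$$
For $i=0$, (5) gives $|c^0-de|\le\min\{4,|dY|\}$. Moreover
$$\mathbb E_t\sum_{t<s\le\tau}(dY_s)^2=\mathbb E_t(Y_\tau^2-Y_t^2)+2\,\mathbb E_t\sum_{t<s\le\tau}Y_{s-1}\,dA_s\le B^2+2Bx .$$
By (6), the left side of (12) is at most $\min\{16T,B^2+2Bx\}\le16(\beta^2+\beta x)$.

In round $i$ we have $100\beta_i^2\le\delta\le200\beta_i^2$, $J+1\le C\beta_i$ and $\beta_{i-1}=\beta_i^3$. If (12) holds for $i-1$, Proposition 5.1 bounds the left side for $i$ by $(\Gamma/2+C)(\beta_i^2+\beta_ix)$. So (12) holds with $\Gamma=\max\{16,2C\}$.

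Lemma 5.4 now gives $\|\max(G^k-A)\|_{L^2}\le(3\Gamma+2)\beta_k$. Since $A_\theta=0$, (12) also gives $\|G_\theta^k\|_{L^2}\le\sqrt\Gamma\beta_k$. Together with (4), these bound both outer terms of (3) in $L^2$ by $C\beta_k$. This proves Theorem 3.6. □

## 6 Proof of Theorem 3.9

We construct two models which cannot be distinguished at depth $k$. In the first the approximation is accurate, and in the second the holder has valuable advance information. Iterated conditional laws, and processes that agree only up to a finite number of iterations, go back to Hoover and Keisler [12]. Comparison with a clairvoyant model is used in [16] for certificates based on independent trajectories. Our task is to hide the information at the right cost in horizon and payoff range.

Write $O'\preceq O$ if $O'$ and its filtration have the form
$$O'_t=f_t(O_0,\dots,O_{\phi(t)},\xi_0,\dots,\xi_t),\qquad \mathcal F'_t=\mathcal F_{\phi(t)}\vee\sigma(\xi_0,\dots,\xi_t).$$
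Here $\phi$ is a deterministic clock with $\phi(0)=0$ and increments in $\{0,1\}$. The $\xi_t$ are independent of each other and of the old model. The clock, the maps $f_t$ and the laws of the $\xi_t$ must not depend on the model. This relation is transitive, and the path law of $O$ determines that of $O'$. Martingales and supermartingales keep their property when composed with $\phi$.

**Lemma 6.1** *If $O'\preceq O$, then $\mathsf SO'\preceq\mathsf SO$ and $\mathsf LO'\preceq\mathsf LO$.*

*Proof.* Given $\mathcal F'_t$, the future of $O$ has its conditional law given $\mathcal F_{\phi(t)}$, and the future $\xi$'s are independent of it. The conditional law of the future of $O'$ is thus a fixed function of that law and of the arguments of $f_t$. For $O'_{t+1}$ alone, at most one further value of $O$ is needed. □

Compensation draws samples from the laws recorded by $\mathsf S$, and refinement from those recorded by $\mathsf L$. Only the observed values of auxiliary samples are ever used. By induction, Lemma 6.1 shows that $\Theta_k^\pm$ has depth $k$.

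An *$h$-walk* is a simple symmetric random walk started at $0$, stopped at $\pm h$ and run for $h^2$ steps. Its final second moment lies in $[h^2/2,h^2]$. Indeed, that moment is at least $h^2$ times the probability of having stopped. It also equals the expected number of moves, so it is at least $h^2$ times the complementary probability.

We use two operations on a process $U$ with $U_0=0$ and $|dU|\le\eta$. The first is the *delay* $(\mathsf DU)_t=U_{t-1}$, with $U_{-1}=0$, in the same filtration with one date appended. It changes $U$ by at most $\eta$. Its one-step laws are the point masses at $U_t$, so
$$\mathsf{SD}U\preceq U. \tag{13}$$
The second operation plays the same role for $\mathsf L$.

**Lemma 6.2** *For each integer $h\ge16$ there is a process $\mathsf HU\preceq U$, with $h^2+1$ dates for each step of $U$ and increments bounded by $\eta/2$, which has the following properties.*

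1. $\mathsf{LH}U\preceq U$.
2. *Each step of $U$ raises an alarm with probability at most $32/h$.*
3. *$(\mathsf HU)_t=U_{\phi(t)}+Y_t+r_t$, where $Y_0=r_0=0$ and $|r|\le4\eta$. The process $Y$ is a supermartingale, and is a martingale when stopped at the first alarm.*

*Proof.* Let $W$ be $\eta/2$ times an $h$-walk, with law $P_0$. Put $H=h\eta/2$, $L=h^2$ and $s^2=E_0W_L^2\in[H^2/2,H^2]$. For $|\lambda|\le1/(2H)$, let $P_\lambda$ have density $1+\lambda W_L$ with respect to $P_0$. Its density process is $1+\lambda W_j\ge1/2$.

Each step of $U$ becomes a stage. On the first date of the stage the clock advances, the increment $u$ of $U$ is read, and $\mathsf HU$ stays still. An alarm is raised on that date with probability
$$p(u)=\frac{u+\eta}{u+s^2/(2H)} .$$
Since $s^2/(2H)\ge H/4\ge2\eta$, this number lies in $[0,1]$ and is at most $16\eta/H=32/h$. Put $\lambda=-1/(2H)$ if there is an alarm, and $\lambda=u/s^2$ otherwise. On the next $L$ dates $\mathsf HU$ makes the increments of a $P_\lambda$ path, sampled one step at a time.

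The law $P_\lambda$ is affine in $\lambda$, and
$$(1-p(u))\frac u{s^2}-\frac{p(u)}{2H}=-\frac\eta{s^2}\qquad\text{for every }u .$$
So, given everything before a stage, its increments have law $P_{-\eta/s^2}$. The conditional law of the future of $\mathsf HU$ therefore depends only on its own past and the current $\lambda$. This proves 1.

For 3, within a stage put
$$g_j=\frac{E_0[W_L^2-W_j^2\mid W_0,\dots,W_j]}{s^2(1+\lambda W_j)},\qquad r=-u\,g_j .$$
Then $g_0=1$, $g_L=0$ and $0\le g_j\le4$. The process $Y=\mathsf HU-U_\phi-r$ does not move on the first date of the stage. Afterwards it has the increments of $W+ug$, whose conditional mean under $P_\lambda$ is
$$\Big(\lambda-\frac u{s^2}\Big)\frac{E_0[(dW_{j+1})^2\mid W_0,\dots,W_j]}{1+\lambda W_j}.$$
This vanishes in a stage without an alarm, and is nonpositive in a stage with one. □

*Proof of Theorem 3.9.* Let $h_0=\lfloor2^{-16}\beta_k\rfloor\ge512$, and let $R$ be an $h_0$-walk. In Model I it has its natural filtration. In Model II its whole path is revealed at date $1$. In both models define
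$$U^0=\mathsf DR,\qquad U^i=\mathsf{DH}U^{i-1}\quad(1\le i\le k).$$
At step $i$ we use $\eta=2^{1-i}$ and $h=2^{i+10}T_{i-1}$, where $T_i$ denotes the horizon of $U^i$.

We have $T_0\le2h_0^2$ and $T_i\le4^{i+11}T_{i-1}^3$. Since $\frac12+\sum_{i\ge1}(i+11)3^{-i}<7$,
$$\sqrt{T_k}\le(2^7h_0)^{3^k}\le2^{-9}\beta. \tag{14}$$
Let $\zeta$ be the date of the first alarm from any of the $k$ steps, or $\infty$ if there is none. Then $\mathbb P(\zeta<\infty)\le\sum_{i\ge1}2^{-i-5}=1/32$. Composing the clocks gives, in both models,
$$U_t^k=R_{\phi(t)}+Y_t+r_t,\qquad |r_t|\le1+\sum_{i\ge1}(4\cdot2^{1-i}+2^{-i})=10. \tag{15}$$
Here $Y_0=r_0=0$, $Y$ is a supermartingale, and $Y_{\cdot\wedge\zeta}$ is a martingale.

Put $\Lambda=200\sqrt{T_k}$, and let $\zeta'$ be the first date with $|U^k|\ge\Lambda$, or $\infty$. Define
$$Z_t=\hat v_t^1=\Lambda+1+U^k_{t\wedge\zeta'},$$
kept constant from $T_k$ to $T$. By (14), $T_k\le T$ and $0\le Z\le402\sqrt{T_k}\le B/\varepsilon$.

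By (13) and Lemmas 6.1 and 6.2, $\mathsf{LS}U^i\preceq U^{i-1}$ and $\mathsf SU^0\preceq R$. Since $O=(Z,\hat v^1)\preceq U^k$, it follows that $\mathsf S(\mathsf{LS})^kO\preceq R$. The path of $R$ has the same law in both models, and hence so does the estimator.

In Model I, $R$ is a martingale, so by (15) $Z$ is within $10$ of a supermartingale. Thus $0\le v_t^1-Z_t\le20$ and $v_0^1\le Z_0+10$.

Now consider Model II. By (15) the increments of $Y$ are at most $22$ in size, and $|Y|\ge\Lambda-h_0-10\ge189\sqrt{T_k}$ at $\zeta'$. Kolmogorov's inequality gives
$$\mathbb P(\zeta'<\zeta)\le(22/189)^2<1/32 .$$
Let $\tau_0$ be the first date at which $\phi$ reaches the first maximiser of $R$ on $\{1,\dots,h_0^2\}$. This is a stopping time in Model II, and
$$\mathbb ER_{\phi(\tau_0)}\ge\tfrac12\,\mathbb E|R_{h_0^2}|-1\ge h_0/4-1 .$$
For $\tau=\tau_0\wedge\zeta\wedge\zeta'$ we have $\mathbb EY_\tau=0$ and $\mathbb P(\tau\ne\tau_0)\le1/16$. As $|R|\le h_0$, (15) yields
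$$v_0^1-Z_0\ge\mathbb EU_\tau^k\ge\frac{h_0}4-1-\frac{2h_0}{16}-10=\frac{h_0}8-11 .$$

Finally multiply the payoffs and approximations in both models by $\varepsilon/20$. They then lie in $[0,B]$, and Model I has $D_V\le\varepsilon$. The estimator is high-biased in Model II and has the same mean in Model I. Its bias in Model I is therefore at least
$$\frac\varepsilon{20}\Big(\frac{h_0}8-21\Big)\ge\frac{\varepsilon h_0}{320}\ge2^{-26}\varepsilon\beta_k .\qquad\square$$
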